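# Distribution-Free High-Dimensional AICs for Redundancy Models in Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper deals with estimation of the AIC type of risk of a redundancy model in discriminant analysis with $p$ variables, $q+1$ groups and $N$ observations. Sakurai, Nakada and Fujikoshi (2012) obtained an estimator with bias $O(N^{-1/2})$ for a fixed number of normal populations with a common covariance matrix. We allow nonnormal populations, unequal covariance matrices, arbitrary means and a growing number of groups. We assume that $(p+q+1)/N$ stays away from one, that the covariance matrices are dominated by a common matrix, and that linear combinations standardized by this matrix have uniformly bounded densities. Let $n$ be the smallest group size. For each $m$ up to a constant multiple of $n$, we give a criterion $\mathrm{XAIC}_m$ whose bias is at most $N(p+q+1)\,m!\,(C/n)^m$. When $n$ is proportional to $N$, the bias is $O(N^{-1})$ for $m=3$ and exponentially small in $N$ for a suitable $m$, and no estimator improves on the exponential order uniformly. With many groups, $n\ge C\log N$ suffices for asymptotic unbiasedness. For the full model with equal group sizes and $p$ proportional to $N$, this order is also necessary.

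*AMS subject classification:* primary 62H12; secondary 62H30

*Key Words and Phrases:* AIC, Bias correction, Cross-validation, Discriminant analysis, High dimension, Minimax bias, Nonnormality.

## 1. Introduction

This paper deals with the choice of variables in multiple-groups discriminant analysis. Following Rao (1948), a subset of variables is associated with the model in which the other variables carry no additional information. Such models can be compared through estimates of their expected predictive log-likelihoods, as in Akaike (1973).

For normal populations, Fujikoshi (1985) corrected the bias of AIC in fixed dimension, and Fujikoshi (2002) considered two groups in high dimension. Sakurai, Nakada and Fujikoshi (2012) treated any fixed number of groups with $p/N\to c_0\in(0,1)$. Their criterion HAIC has bias $O(N^{-1/2})$ whether or not the candidate model is true. Related work under normality includes Oda et al. (2018) on high-dimensional calibration and Wakaki and Yanagihara (2025) on complete removal of the bias in multiple regression.

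Without normality, higher-order corrections are available in fixed dimension. Hashiyama, Yanagihara and Fujikoshi (2014) obtained bias $O(N^{-2})$ in canonical correlation analysis by a jackknife. Yanagihara and Fujisawa (2012) obtained arbitrary polynomial orders by combining leave-$j$-out cross-validation criteria. We borrow the idea of such a combination, but their expansions do not cover $p$ proportional to $N$. In that regime, a recent preprint [13] shows that the bias of cross-validation for smooth, strongly convex regularized estimators is, up to logarithms, inversely proportional to the number of folds. This is accuracy of order $N^{-1}$ per observation at best. The risk considered here is a sum over $N$ observations and its bias term has order $N^2$, so much more is needed. Indeed, HAIC can have bias of order $N^2$ for a mixture of two normal distributions (Proposition 4.1).

In this paper we remove normality, equality of the covariance matrices, and the restrictions on the means and on fixed $q$. Our assumptions are (A1) and (A2) below: a margin between $p+q+1$ and $N$, dominated covariance matrices, and bounded densities of standardized projections. No moment beyond the second is used. If the smallest group size $n$ is proportional to $N$, the bias is reduced from $O(N^{-1/2})$ to $O(e^{-cN})$ (Theorem 4.1). This order is optimal apart from the value of $c$ (Theorem 5.1). More generally, the bias tends to zero once $n$ exceeds a constant multiple of $\log N$. Theorem 5.2 shows that this order cannot be lowered for the full model with equal group sizes and $p$ proportional to $N$. The main tool is a dimension-free inequality for differences of an expected inverse matrix (Theorem 3.1).

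## 2. Preliminaries

Let $x$ be a $p$-dimensional vector observed on populations $\Pi_1,\dots,\Pi_{q+1}$. The data $X$ consist of independent random samples of sizes $N_1,\dots,N_{q+1}$. Put $N=\sum_iN_i$ and $n=\min_iN_i$. Let $\mu^{(i)}$ be the population means, $\bar x^{(i)}$ the group means, $\bar x$ the overall mean, and $W$ and $T$ the within-groups and total matrices of sums of squares and products. We write $|A|$ for a determinant, $\|\cdot\|$ for the Euclidean or spectral norm, and $\preceq$ for the nonnegative definite order.

Split $x=(x_1',x_2')'$, where $x_1$ has $k$ components, $1\le k\le p$, and partition matrices accordingly. The candidate model $M_k$ states that the populations are normal with a common covariance matrix, and that the conditional distribution of $x_2$ given $x_1$ is the same in all groups. Any other subset is handled by reordering the variables. With $f$ the model density and $\hat\Theta_k$ the maximum likelihood estimator, we have (Fujikoshi (1985))
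$$
\ell_k=-2\log f(X;\hat\Theta_k)=N\log|N^{-1}W_{11}|+N\log|N^{-1}T_{22\cdot1}|+Np(1+\log2\pi),
$$
where $T_{22\cdot1}=T_{22}-T_{21}T_{11}^{-1}T_{12}$. The risk and the bias term are
$$
R_k=\mathrm E[-2\log f(Z;\hat\Theta_k)],\qquad b_k=R_k-\mathrm E(\ell_k),
$$
where $Z$ is an independent copy of $X$. All expectations refer to the true populations. Factoring $f$ into the density of $x_1$ and the conditional density of $x_2$ gives
$$
b_k=-Np+N\sum_{i=1}^{q+1}N_i\,\mathrm E\{d_i(z^{(i)})\},\tag{2.1}
$$
where $z^{(i)}$ is a new observation from $\Pi_i$ and
$$
\begin{aligned}
d_i(z)={}&(z_1-\bar x_1^{(i)})'W_{11}^{-1}(z_1-\bar x_1^{(i)})\\
&+(z-\bar x)'T^{-1}(z-\bar x)-(z_1-\bar x_1)'T_{11}^{-1}(z_1-\bar x_1).
\end{aligned}\tag{2.2}
$$

The criterion of Sakurai et al. (2012) is $\mathrm{HAIC}=\ell_k+\hat b_{HD}$, where
$$
\begin{aligned}
\hat b_{HD}={}&-Np+\frac{Nk(N+q+1)}{N-k-q-2}+\frac{N(Np+p-q^2-3q)}{N-p-2}\\
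&-\frac{N(Nk+k-q^2-3q)}{N-k-2}+\hat b^{(1)}_{HD}.
\end{aligned}\tag{2.3}
$$
The statistic $\hat b^{(1)}_{HD}$ is bounded by a constant when $q$ is fixed and $p/N$ stays away from one. Their Theorem 4.2 gives $\mathrm E(\mathrm{HAIC})=R_k+O(N^{-1/2})$ for normal populations with a common covariance matrix and bounded noncentrality roots, when $q$ is fixed and $p/N$ and $k/N$ have limits in $(0,1)$.

Fix $0<\delta<1$ and $K\ge1$. We work under the following assumptions.

**(A1)** $p+q+1\le(1-\delta)N$.

**(A2)** There is a positive definite matrix $\Sigma$ such that, in every population and for every $u$ with $u'\Sigma u=1$, the variable $u'x$ has variance at most one and a density bounded by $K$.

Let $\mathcal P_K$ be the class of systems of populations satisfying (A2). It contains all normal systems with a common covariance matrix. For suitable $K$ it contains multivariate $t$ populations with a common covariance matrix and more than two degrees of freedom. It also contains sums of an $N_p(0,\Sigma/2)$ vector and any independent vector with covariance matrix $\preceq\Sigma/2$, whose distribution may vary with the group. Some condition like the density bound is needed, since $W$ is singular with positive probability for discrete populations.

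Throughout, $C\ge1$ denotes a constant that depends only on $(\delta,K)$ and may change from line to line.

## 3. Evaluation of the Bias Term

In this section we express $b_k$, up to a small error, through quantities belonging to smaller samples.

### 3.1 Reduction to Three Inverse Matrices

Let $e_i$ be the $i$th unit vector in $\mathbb R^{q+1}$. To an observation $x$ from $\Pi_i$ attach the vectors
$$
y^{[1]}=(e_i',x_1')',\qquad y^{[2]}=(1,x')',\qquad y^{[3]}=(1,x_1')'.
$$
Let $S^{[a]}$ be the sum of $y^{[a]}y^{[a]\prime}$ over all observations, and let $z^{[a]}$ be the vector attached to a new observation from $\Pi_i$. By the formula for a partitioned inverse, the forms $z^{[a]\prime}(S^{[a]})^{-1}z^{[a]}$, $a=1,2,3$, equal the three quadratic forms in (2.2) plus $1/N_i$, $1/N$ and $1/N$, respectively.

Let $r_{ij}^{[a]}$ be the expectation of the $a$th form when $j$ observations of the $i$th group are omitted from $S^{[a]}$. Put $r_{ij}=r_{ij}^{[1]}+r_{ij}^{[2]}-r_{ij}^{[3]}$. Then (2.1) becomes
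$$
b_k=-N(p+q+1)+N\sum_iN_i\,r_{i0}.\tag{3.1}
$$
For $j\ge1$ an omitted observation can serve as the new one, so $r_{ij}$ has an unbiased estimator. We therefore extrapolate from $r_{i1},\dots,r_{im}$ to $r_{i0}$.

### 3.2 Basic Inequalities

The extrapolation error is controlled by the following result.

**Theorem 3.1.** *Let $y_1,y_2,\dots$ be i.i.d. vectors in $\mathbb R^d$ with $\mathrm E(y_1y_1')\preceq\epsilon I_d$. For a finite set $F$ of indices put*
$$
D_F=\sum_{J\subseteq F}(-1)^{\#(F\setminus J)}\Big(I_d+\sum_{l\in J}y_ly_l'\Big)^{-1}.
$$
*If $\#F=m$, then for every $u\in\mathbb R^d$,*
$$
\|\mathrm E(D_F)\|\le m!\,\epsilon^m,\qquad \mathrm E\|D_Fu\|^2\le m!\,\epsilon^m\|u\|^2.\tag{3.2}
$$

The first bound is sharp as $\epsilon\to0$, since $d=1$ and $y_l^2=\epsilon$ give $|D_F|=m!\,\epsilon^m/\prod_{j=1}^m(1+j\epsilon)$. The proof, given in the Appendix, uses energy estimates for higher-order differences. That idea is taken from Duerinckx and Gloria (2016, 2022), who use it in stochastic homogenization.

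To apply Theorem 3.1 we need two lower-tail bounds. Their proofs use Gaussian smoothing, in the spirit of Oliveira (2016). Part (i) is a variant of the bound of Mourtada (2022, Theorem 4), adapted to several groups and to (A1).

**Lemma 3.1.** *Assume (A1) and (A2), with $\Sigma=I_p$ and all $\mu^{(i)}=0$.*

(i) *Let $G$ be the within-groups matrix of fixed subsamples of sizes $\nu_i\ge1$, where $\sum_i(\nu_i-1)\ge p+\delta N/2$. Let $\lambda$ be the smallest eigenvalue of $G/N$. Then $\mathrm P(\lambda\le t)\le(Ct)^{\delta N/6}$ for all $t>0$.*

(ii) *Let $x_{(1)},\dots,x_{(h)}$ be $h\ge1$ observations from one group, and put*
$$
\zeta=\min_{\beta\in\mathbb R^p}\Big\{N\|\beta\|^2+\sum_{l=1}^h(1+\beta'x_{(l)})^2\Big\}.
$$
*Then $\mathrm P(\zeta/h\le t)\le(Ct)^{2h/9}$ for all $t>0$.*

The proof is in the Appendix. Integrating the tail of a nonnegative variable $\xi$ shows that
$$
\mathrm P(\xi\le t)\le(Ct)^a\ \text{ for all }t>0\quad\Longrightarrow\quad\mathrm E(\xi^{-s})\le2C^s\quad(0\le s\le a/2).\tag{3.3}
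$$
In particular, (i) with $G=W$, together with $T\succeq W$ and the second moments, shows that $\ell_k$ is integrable.

**Lemma 3.2.** *Assume (A1), (A2) and $1\le m\le\delta n/72$. Fix $a$ and $i$. Let $S_0$ be $S^{[a]}$ with a fixed set of at most $m$ observations of the $i$th group omitted, and let $M=\mathrm E(y^{[a]}y^{[a]\prime}\mid\Pi_i)$. Then $S_0$ is positive definite almost surely. The trace $\tau$ and the largest eigenvalue $\epsilon$ of $S_0^{-1}M$ satisfy*
$$
\mathrm E(\tau\epsilon^s)\le C\Big(\frac pN+\frac1{N_i}\Big)\Big(\frac C{N_i}\Big)^s\qquad(0\le s\le m).\tag{3.4}
$$

*Proof.* Each $y^{[a]}$ equals $Ly$, where $y=(e_g',x')'$ for an observation from $\Pi_g$ and $L$ is a fixed matrix of full row rank. Since $L'(LSL')^{-1}L\preceq S^{-1}$ for positive definite $S$, it is enough to treat the vectors $y$. Replacing $x$ by $\Sigma^{-1/2}(x-\mu^{(g)})$ in each group is a single nonsingular linear transformation of $y$, and it preserves $\tau$ and $\epsilon$. Thus we may take $\Sigma=I_p$ and all means zero. For $v=(\alpha',\beta')'$ we then have
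$$
v'Mv\le\alpha_i^2+\|\beta\|^2.\tag{3.5}
$$

Put $h=\lfloor\delta N_i/4\rfloor$, so that $h\ge9(m+1)$ and $h\ge\delta N_i/8$. Set aside $h$ observations of the $i$th group, including the omitted ones. Form $\zeta$ from $h$ further observations of that group, and form $G$ from all remaining observations of all groups. By (A1), $G$ has $N-q-1-2h\ge p+\delta N/2$ degrees of freedom. Moreover, $\lambda$ and $\zeta$ are independent. With $\lambda_*=\min(\lambda,1)$,
$$
v'S_0v\ge N\lambda\|\beta\|^2+\sum_{l=1}^h(\alpha_i+\beta'x_{(l)})^2\ge\lambda_*\max\{N\|\beta\|^2,\ \zeta\alpha_i^2\}.
$$
As every group is represented in $S_0$, this matrix is positive definite almost surely.

Let $\omega=h/(\lambda_*\zeta)$. Because $\zeta\le h$, we obtain $\alpha_i^2\le(\omega/h)v'S_0v$ and $\|\beta\|^2\le(\omega/N)v'S_0v$. Hence the diagonal element of $S_0^{-1}$ belonging to $\alpha_i$ is at most $\omega/h$, and those belonging to $\beta$ are at most $\omega/N$. By (3.5),
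$$
\epsilon\le2\omega/h,\qquad\tau\le\omega(1/h+p/N).
$$
Finally, $s+1\le h/9\le\delta N/12$, so Lemma 3.1 and (3.3) give $\mathrm E(\omega^{s+1})\le C^{s+1}$. □

### 3.3 Extrapolation in the Group Sizes

Define
$$
b_{k,m}=-N(p+q+1)+N\sum_iN_i\sum_{j=1}^m(-1)^{j-1}\binom mjr_{ij}.\tag{3.6}
$$

**Theorem 3.2.** *There is a constant $C_0=C_0(\delta,K)$ such that, under (A1), (A2) and $1\le m\le\delta n/72$, the risk $R_k$ is finite and*
$$
|b_k-b_{k,m}|\le N(p+q+1)\,m!\,(C_0/n)^m .
$$

*Proof.* The $r_{ij}^{[a]}$ with $j\le m$ are finite by (3.4) with $s=0$. From (3.1) and (3.6),
$$
b_k-b_{k,m}=N\sum_iN_i\sum_{j=0}^m(-1)^j\binom mjr_{ij}.\tag{3.7}
$$
Fix $a$ and $i$. Let $F$ be a set of $m$ observations of the $i$th group, and let $S_0$ omit exactly these. Form $D_F$ from the vectors $S_0^{-1/2}y_l^{[a]}$, $l\in F$, and put $\tilde z=S_0^{-1/2}z^{[a]}$. Since observations within a group are exchangeable,
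$$
\sum_{j=0}^m(-1)^j\binom mjr_{ij}^{[a]}=\mathrm E(\tilde z'D_F\tilde z).
$$
Given $S_0$, all these vectors are i.i.d. with second moment matrix $\preceq\epsilon I$, and $\mathrm E(\|\tilde z\|^2\mid S_0)=\tau$. By Theorem 3.1, the last expectation is at most $m!\,\mathrm E(\tau\epsilon^m)$ in absolute value. Apply (3.4), sum over $a$, and use $\sum_iN_i(p/N+1/N_i)=p+q+1$. This proves the result with $C_0=3C^2$, where $C$ is the constant in (3.4). □

## 4. Distribution-Free High-Dimensional Criteria

Let $H^{[a]}$ be the $N\times N$ matrix with elements $y_l^{[a]\prime}(S^{[a]})^{-1}y_{l'}^{[a]}$. For a set $J$ of $j$ observations, let $H_J^{[a]}$ be the corresponding principal submatrix, and let $S^{[a]}_{-J}$ be $S^{[a]}$ with $J$ omitted. The Woodbury formula gives
$$
\sum_{l\in J}y_l^{[a]\prime}(S_{-J}^{[a]})^{-1}y_l^{[a]}=\mathrm{tr}(I_j-H_J^{[a]})^{-1}-j .
$$
Hence an unbiased estimator of $r_{ij}^{[a]}$ is
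$$
\hat r_{ij}^{[a]}=\frac1j\binom{N_i}j^{-1}\sum_J\mathrm{tr}(I_j-H_J^{[a]})^{-1}-1,
$$
where $J$ runs over the $j$-element subsets of the $i$th group. With $\hat r_{ij}=\hat r_{ij}^{[1]}+\hat r_{ij}^{[2]}-\hat r_{ij}^{[3]}$, we propose the extrapolated AIC
$$
\mathrm{XAIC}_m=\ell_k-N(p+q+1)+N\sum_{i=1}^{q+1}N_i\sum_{j=1}^m(-1)^{j-1}\binom mj\hat r_{ij}.\tag{4.1}
$$
For $m=1$ the penalty is of leave-one-out type. For $m=3$ the inner sum is $3\hat r_{i1}-3\hat r_{i2}+\hat r_{i3}$, and the criterion requires $O(N^3)$ operations.

Put $\gamma=\min\{\delta/72,\ 1/(eC_0)\}$. Our main result is the following.

**Theorem 4.1.** *Assume (A1) and (A2), and let $1\le k\le p$. The model $M_k$ need not be true.*

(i) *If $1\le m\le\delta n/72$, then*
$$
|\mathrm E(\mathrm{XAIC}_m)-R_k|\le N(p+q+1)\,m!\,(C_0/n)^m.\tag{4.2}
$$

(ii) *If $1\le m\le\gamma n$, then the bias is at most $N^2e^{-m}$ in absolute value, and*
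$$
\mathrm E|\mathrm{XAIC}_m-\mathrm{XAIC}_1|\le CN(p+q+1)/n.\tag{4.3}
$$

*Proof.* We have $\mathrm E(\mathrm{XAIC}_m)=\mathrm E(\ell_k)+b_{k,m}$, so (i) follows from Theorem 3.2. The first claim of (ii) follows from $m!\,(C_0/n)^m\le(C_0m/n)^m\le e^{-m}$.

For (4.3), Pascal's rule gives
$$
\mathrm{XAIC}_{s+1}-\mathrm{XAIC}_s=N\sum_iN_i\,(U^{[1]}_{is}+U^{[2]}_{is}-U^{[3]}_{is}),\qquad U^{[a]}_{is}=\sum_{j=0}^s(-1)^j\binom sj\hat r^{[a]}_{i,j+1}.
$$
The statistic $U_{is}^{[a]}$ is an average of terms $\tilde z'D_F\tilde z$ as in the proof of Theorem 3.2. Here $\#F=s$, $z^{[a]}$ comes from a further observation of the $i$th group, and $S_0$ omits all these $s+1\le m$ observations.

For $s=1$ the matrix $D_F$ is nonpositive definite, so the first inequality in (3.2) gives $\mathrm E|U_{i1}^{[a]}|\le\mathrm E(\tau\epsilon)$. For $s\ge2$ the second inequality gives $\mathrm E|U_{is}^{[a]}|\le(s!)^{1/2}\,\mathrm E(\tau\epsilon^{s/2})$. Now use (3.4) and, for $2\le s\le\gamma n$,
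$$
(s!)^{1/2}(C_0/n)^{s/2}\le(C_0s/n)^{s/2}\le(C_0/n)\,s\,e^{1-s/2}.
$$
Summing over $s$, $a$ and $i$ proves (4.3). □

The weights in (4.1) have total absolute value $2^m-1$. Nevertheless, (4.3) bounds the mean absolute size of the whole correction independently of $m$.

**Corollary 4.1.** *Assume (A1) and (A2). The following bounds are uniform in $k$ and over $\mathcal P_K$.*

(i) *If $n\ge\rho N$ for a fixed $\rho>0$, then $\mathrm{XAIC}_3$ has bias $O(N^{-1})$. The criterion with $m=\lfloor\gamma n\rfloor$ has bias $O(N^2e^{-\gamma\rho N})$.*

(ii) *If $n\ge3\gamma^{-1}\log N$, then the criterion with $m=\lfloor3\log N\rfloor$ has absolute bias at most $e/N$.*

The order in (4.2) is attained for fixed $m$ when $p$ and $n$ are proportional to $N$. Indeed, for normal populations with a common covariance matrix and $k=p$,
$$
r_{ij}=\frac1{N_i-j}+\Big(1+\frac1{N_i-j}\Big)\frac p{N-p-q-2-j}.
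$$
Each term is a power series in $j$ with nonnegative coefficients, and so has nonnegative forward differences. The term $p/(N-p-q-2-j)$ alone shows, by (3.7), that the absolute bias is at least $Np\,m!\,N^{-m}$. Thus $m=3$ is the smallest order that is asymptotically unbiased in this regime.

Next we show that the theorem of Sakurai et al. (2012) does not extend to $\mathcal P_K$ for HAIC itself. The underlying sensitivity of inverse covariance matrices to scale mixtures is known; see El Karoui (2010).

**Proposition 4.1.** *Let $q$ be fixed, $n\to\infty$ and $p/N\to c_0\in(0,1)$. Let every population be the scale mixture $N_p(0,sI_p)$ in which $s=1/4$ with probability $1-c_0/2$, and $s$ otherwise takes the value that makes $\mathrm E(s)=1$. Then (A2) holds with $K=1$, and for any sequence $k\le p$,*
$$
\liminf N^{-2}\{R_k-\mathrm E(\mathrm{HAIC})\}\ge c_0/(1-c_0).
$$

*Proof.* Each unit projection is a mixture of normal distributions with variances at least $1/4$, so (A2) holds with $\Sigma=I_p$. Regard $X$ as an $N\times p$ matrix. Since $W_{11}\preceq T_{11}$ and $\bar x'T^{-1}\bar x\ge\bar x_1'T_{11}^{-1}\bar x_1$, (2.2) gives
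$$
\mathrm E\{d_i(z^{(i)})\mid X\}\ge\mathrm{tr}\,T^{-1}\ge\mathrm{tr}(X'X)^{-1}.
$$
Condition on the scales and on the $L$ observations with the larger scale. If $L<p$, let $V$ have $p-L$ orthonormal columns orthogonal to those observations. Then $\mathrm{tr}(X'X)^{-1}\ge\mathrm{tr}(V'X'XV)^{-1}$, and $4V'X'XV$ has the Wishart distribution $W_{p-L}(N-L,I)$. Therefore
$$
b_k\ge-Np+\frac{4N^2\,\mathrm E(p-L)}{N-p-1}=N^2\Big\{-c_0+\frac{2c_0}{1-c_0}+o(1)\Big\}.
$$
By (2.3), $\hat b_{HD}=N^2\{-c_0+c_0/(1-c_0)+o(1)\}$, uniformly in the data. □

## 5. Lower Bounds for the Bias

In this section $\hat R$ denotes any statistic that is integrable under every member of $\mathcal P_K$. The proofs, given in the Appendix, rest on the fact that its expectation is a polynomial in mixing weights (Halmos (1946)). For the second theorem we also use moment-matching priors, as in Lepski, Nemirovski and Spokoiny (1999).

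**Theorem 5.1.** *Assume (A1) and $n\ge72/\delta$. For every $1\le k\le p$ and every $\hat R$,*
$$
\sup_{\mathcal P_K}|\mathrm E(\hat R)-R_k|\ge\tfrac14N^2\,80^{-N}.
$$

In particular, no estimator is exactly unbiased on $\mathcal P_K$. When $n\ge\rho N$ and $N$ is large, Corollary 4.1(i) and Theorem 5.1 place the minimax bias between $e^{-c_1N}$ and $e^{-c_2N}$ for positive constants $c_1,c_2$.

**Theorem 5.2.** *There are positive constants $c$ and $N_0$, depending only on $\delta$, with the following property. Assume (A1), $k=p\ge\delta N$, $N\ge N_0$, and $N_1=\dots=N_{q+1}=n$ with $2\le n\le c\log N$. Then for every $\hat R$ there is a member of $\mathcal P_K$ with finite risk at which*
$$
|\mathrm E(\hat R)-R_p|\ge N^{1/2}.
$$

Together with Corollary 4.1(ii), this identifies $\log N$ as the order of group size at which uniformly asymptotically unbiased estimation becomes possible in this setting.

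## 6. Concluding Remarks

Under (A1) and (A2), we have estimated the risk of a redundancy model without normality and with a growing number of groups. For group sizes proportional to $N$, the bias is $O(N^{-1})$ with an $O(N^3)$ computation, and its optimal order is exponential.

Some limitations remain. Our upper bounds require every group to be large, which the normal theory does not. The constants have not been optimized, and the cost of computing (4.1) grows rapidly with $m$. Finally, the results concern estimation of the risk. Consistency of selection is a separate question, for which see Oda et al. (2020).

## A. Proofs of Theorem 3.1, Lemma 3.1 and Theorems 5.1 and 5.2

**Proof of Theorem 3.1.**

Fix $u$. Put $\phi_J=(I+\sum_{l\in J}y_ly_l')^{-1}u$ and $\psi_F=D_Fu$. These vectors are bounded, so all expectations below exist. For $F\ne\emptyset$, multiply the identity $\phi_J+\sum_{l\in J}y_ly_l'\phi_J=u$ by $(-1)^{\#(F\setminus J)}$ and sum over $J\subseteq F$. Since
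$$
\sum_{J:\ l\in J\subseteq F}(-1)^{\#(F\setminus J)}\phi_J=\psi_F+\psi_{F\setminus\{l\}},
$$
we obtain
$$
\psi_F+\sum_{l\in F}y_l\eta_{F,l}=0,\qquad\eta_{F,l}=y_l'(\psi_F+\psi_{F\setminus\{l\}}).\tag{A.1}
$$

For $j,r\ge0$ take $F=\{1,\dots,j+r\}$, and let $\mathrm E_j$ denote conditional expectation given $y_1,\dots,y_j$. Define
$$
A_{j,r}=\mathrm E\|\mathrm E_j\psi_F\|^2,\qquad B_{j,r}=\sum_{l=1}^j\mathrm E(\mathrm E_j\eta_{F,l})^2 .
$$
Suppose $j+r\ge1$. Write $a=\mathrm E_j\psi_F$, and for $l\le j$ write $\eta_l=\mathrm E_j\eta_{F,l}$ and $\theta_l=y_l'\mathrm E_j\psi_{F\setminus\{l\}}$. Then $\eta_l=y_l'a+\theta_l$. Applying $\mathrm E_j$ to (A.1) and using symmetry in the last $r$ indices gives
$$
a+\sum_{l\le j}y_l\eta_l+w=0,\qquad w=r\,\mathrm E_j\{y_{j+1}\,\mathrm E_{j+1}\eta_{F,j+1}\},
$$
with $w=0$ if $r=0$. Taking the inner product with $a$ yields
$$
\|a\|^2+\sum_{l\le j}\eta_l^2=\sum_{l\le j}\eta_l\theta_l-a'w .
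$$
By the Cauchy–Schwarz inequality,
$$
\|a\|^2+\sum_{l\le j}\eta_l^2\le\sum_{l\le j}\theta_l^2+\|w\|^2.\tag{A.2}
$$

The vector $\mathrm E_j\psi_{F\setminus\{l\}}$ is independent of $y_l$ and has mean square $A_{j-1,r}$. Hence $\mathrm E(\theta_l^2)\le\epsilon A_{j-1,r}$. For every unit vector $v$, the conditional Cauchy–Schwarz inequality gives
$$
(v'w)^2\le r^2\epsilon\,\mathrm E_j(\mathrm E_{j+1}\eta_{F,j+1})^2 .
$$
Hence $\mathrm E\|w\|^2\le r^2\epsilon B_{j+1,r-1}/(j+1)$. Taking expectations in (A.2), we get
$$
\frac{A_{j,r}+B_{j,r}}{j!\,(r!)^2}\le\epsilon\Big[\frac{A_{j-1,r}}{(j-1)!\,(r!)^2}+\frac{B_{j+1,r-1}}{(j+1)!\,\{(r-1)!\}^2}\Big],\tag{A.3}
$$
where a term with a negative index is absent.

Let $\mathcal E_s$ be the sum of the left side of (A.3) over all $(j,r)$ with $j+2r=s$. Both index pairs on the right belong to level $s-1$. In the sum over level $s$, each $A$ and each $B$ of level $s-1$ occurs at most once. Thus $\mathcal E_s\le\epsilon\mathcal E_{s-1}$. As $\mathcal E_0=\|u\|^2$, we have $\mathcal E_s\le\epsilon^s\|u\|^2$. In particular,
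$$
A_{0,m}\le(m!)^2\epsilon^{2m}\|u\|^2,\qquad A_{m,0}\le m!\,\epsilon^m\|u\|^2,
$$
which are the two assertions. □

**Proof of Lemma 3.1.**

We may assume $t\le1$. For $h$ independent observations with mean zero and covariance matrices $\preceq I_p$, Hadamard's inequality applied to their Gram matrix gives
$$
\mathrm E\Big|I_p+N^{-1}\sum_{l=1}^hx_{(l)}x_{(l)}'\Big|\le\mathrm E\prod_{l=1}^h\big(1+\|x_{(l)}\|^2/N\big)\le2^h.\tag{A.4}
$$
For an event $\mathcal A$ and a random matrix $V\succeq0$, Hölder's inequality gives
$$
\mathrm P(\mathcal A)\le\{\mathrm E(1_{\mathcal A}|I+V|^{-1/2})\}^{2/3}\{\mathrm E|I+V|\}^{1/3}.\tag{A.5}
$$

(i) Put $V=G/N$ and $\mathcal A=\{\lambda\le t\}$. For an independent $u\sim N_p(0,I)$ consider
$$
\mathcal L=\mathrm E_u\big[\exp\{-u'Vu/(2t)\}\,1\{\|u\|^2\ge N\}\big].
$$
This equals $|I+V/t|^{-1/2}$ times the probability that an $N_p(0,(I+V/t)^{-1})$ vector has squared length at least $N$. On $\mathcal A$ that vector has variance at least $1/2$ in some direction. The probability is then at least $\mathrm P(\chi_1^2\ge2N)\ge e^{-4N}$. Therefore
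$$
\mathcal L\ge1_{\mathcal A}\,e^{-4N}t^{p/2}|I+V|^{-1/2}.
$$

On the other hand, let $\xi_1,\dots,\xi_\nu$ be independent with densities bounded by $K$. Conditioning on $\xi_1$ and integrating over the other variables gives
$$
\mathrm E\exp\Big\{-\frac1{2t}\sum_l(\xi_l-\bar\xi)^2\Big\}\le\sqrt\nu\,(2\pi K^2t)^{(\nu-1)/2}\le(4\pi K^2t)^{(\nu-1)/2}.
$$
Apply this in each subsample to the projections on $u/\|u\|$. We get $\mathrm E(\mathcal L)\le C^Nt^{p/2+\delta N/4}$, and hence $\mathrm E(1_{\mathcal A}|I+V|^{-1/2})\le C^Nt^{\delta N/4}$. Since $G$ is dominated by the uncentered matrix of sums of squares and products, (A.4) gives $\mathrm E|I+V|\le2^N$. Now (A.5) proves (i).

(ii) Put $V=N^{-1}\sum_lx_{(l)}x_{(l)}'$. For an independent $\beta\sim N_p(0,(t/N)I)$, completing the square gives
$$
\mathrm E_\beta\exp\Big\{-\frac1{2t}\sum_l(1+\beta'x_{(l)})^2\Big\}=|I+V|^{-1/2}e^{-\zeta/(2t)}.\tag{A.6}
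$$
For fixed $\beta$ let $\varphi=\mathrm E\exp\{-(1+\beta'x)^2/(2t)\}$. If $\|\beta\|\le t^{1/6}$, Chebyshev's inequality gives $\varphi\le e^{-1/(8t)}+4t^{1/3}\le12t^{1/3}$. Otherwise $\beta'x$ has density at most $Kt^{-1/6}$, so $\varphi\le\sqrt{2\pi}Kt^{1/3}$. Thus (A.6) has expectation at most $(Ct^{1/3})^h$. On $\mathcal A=\{\zeta\le th\}$ we have $e^{-\zeta/(2t)}\ge e^{-h/2}$. Now (A.4) and (A.5) prove (ii). □

**Proof of Theorem 5.1.**

Let all populations have the same distribution with independent coordinates. The first coordinate has distribution $(1-t)N(0,1/2)+tN(0,1)$, where $0\le t\le1$, and the others are $N(0,1)$. These systems belong to $\mathcal P_K$. The expectation of any integrable statistic is a polynomial in $t$ of degree at most $N$.

By (2.2), $\mathrm E\{d_i(z^{(i)})\mid X\}$ is the sum of a statistic free of $t$ and $t\Phi/2$, where
$$
\Phi=(W_{11}^{-1})_{11}+(T^{-1})_{11}-(T_{11}^{-1})_{11}
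$$
and the outer subscripts denote the first diagonal element. Let $w_{11}$ and $t_{11}$ be the first diagonal elements of $W$ and $T$. Given the first coordinates of the observations, the null beta distribution of a squared multiple correlation coefficient shows that $\Phi$ has expectation $c_1/w_{11}+c_2/t_{11}$, where
$$
c_1=\frac{N-q-3}{N-q-k-2}\ge1,\qquad c_2=\frac{N-3}{N-p-2}-\frac{N-3}{N-k-2}\ge0 .
$$
Let $\sigma$ be the signed measure $N(0,1/2)-N(0,1)$. Then $R_k-\mathrm E(\hat R)$ is a polynomial of degree at most $N+1$, and its coefficient of $t^{N+1}$ is
$$
\frac{(-1)^NN^2}2\int\Big(\frac{c_1}{w_{11}}+\frac{c_2}{t_{11}}\Big)d\sigma^{\otimes N}.\tag{A.7}
$$

For $s>0$ put $\alpha=(1+s)^{-1/2}$ and $\rho=\{(1+s)/(1+2s)\}^{1/2}$, so that $2^{-1/2}<\rho<1$. The identity
$$
e^{-s\sum_{l=1}^\nu(\xi_l-\bar\xi)^2}=\sqrt{\nu s/\pi}\int e^{-s\sum_{l=1}^\nu(\xi_l-a)^2}da
$$
and a normal integration give
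$$
\mathcal I_\nu(s):=\int e^{-s\sum(\xi_l-\bar\xi)^2}d\sigma^{\otimes\nu}=\sqrt{\nu/\pi}\;\alpha^{\nu-1}\int g(v)^\nu dv,
$$
where
$$
g(v)=e^{-v^2}-\rho e^{-\rho^2v^2}=\int_\rho^1(1-2r^2v^2)e^{-r^2v^2}dr .
$$
The last representation shows that $g\ge\frac34(1-\rho)$ on $|v|\le1/4$ and that $g\ge-\frac12(1-\rho)$ everywhere. It also shows that the negative part of $g$ has integral at most $(1-\rho)\rho^{-1}\sqrt{2/e}\le2(1-\rho)$. Hence, for $\nu\ge6$,
$$
\int g^\nu dv\ge(1-\rho)^\nu\{\tfrac12(3/4)^\nu-4\cdot2^{-\nu}\}\ge\{(1-\rho)/2\}^\nu .
$$
Thus $\mathcal I_\nu(s)>0$ for all $s$. For $1\le s\le2$ we have $\alpha(1-\rho)\ge1/10$, and so $\mathcal I_\nu(s)\ge20^{-\nu}$. By Fubini's theorem,
$$
\int w_{11}^{-1}d\sigma^{\otimes N}=\int_0^\infty\prod_i\mathcal I_{N_i}(s)\,ds\ge20^{-N},\qquad\int t_{11}^{-1}d\sigma^{\otimes N}=\int_0^\infty\mathcal I_N(s)\,ds\ge0 .
$$
The absolute value of (A.7) is therefore at least $\frac12N^220^{-N}$. By Chebyshev's theorem, a monic polynomial of degree $N+1$ has maximum modulus at least $2^{-2N-1}$ on $[0,1]$. The result follows. □

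**Proof of Theorem 5.2.**

Let $\Pi_i$ have distribution $(1-t_i)N_p(0,I/2)+t_iN_p(0,I)$, $0\le t_i\le1$. These systems satisfy (A2) with $K=1$, so the constants below depend only on $\delta$. For large $N$ their risks are finite by Lemma 3.1(i).

There are finitely supported probability measures $\pi_+$ and $\pi_-$ on $[0,1]$ with equal moments up to order $n$ and $\int t^{n+1}d(\pi_+-\pi_-)=4^{-n}$. They are the normalized positive and negative parts of the divided difference at the $n+2$ extremal points of the Chebyshev polynomial of degree $n+1$.

Draw the $t_i$ independently from $\pi_+$, or independently from $\pi_-$. The marginal distribution of $X$ is the same in both cases. By (2.1) and (2.2), $R_p$ is the expectation of a statistic plus $\frac12Nn\sum_it_i\,\mathrm E(\mathrm{tr}\,W^{-1})$. Hence the two prior averages of $R_p-\mathrm E(\hat R)$ differ by $\frac12N^24^{-n}\Lambda$, where
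$$
\Lambda=\sum_{j=0}^n(-1)^{n-j}\binom nj\mathrm E^{(j)}(\mathrm{tr}\,W^{-1}).
$$
Under $\mathrm E^{(j)}$, the first group has $j$ observations from $N_p(0,I)$ and $n-j$ from $N_p(0,I/2)$, and the other groups have their marginal distribution. The maximal absolute bias is therefore at least $\frac14N^24^{-n}\Lambda$.

Write $W=G+Y'Y$, where $G$ is the within-groups matrix of the other groups. The columns of $Y$ are independent $N_{n-1}(0,\Delta)$ vectors with $\Delta=U\Omega U'$. Here $\Omega$ is the diagonal matrix of the $n$ variances, and the $n-1$ rows of $U$ are orthonormal contrasts. Put $\kappa_s=\mathrm{tr}\,G^{-s}$ and $A_s=YG^{-s}Y'$. Then
$$
\mathrm{tr}\,W^{-1}=\kappa_1-\mathrm{tr}\{(I+A_1)^{-1}A_2\}.\tag{A.8}
$$
Given $G$, the matrix $A_s$ has mean $\kappa_s\Delta$, and each of its elements has variance at most $2\kappa_{2s}$. Replacing $A_s$ by $\kappa_s\Delta$ changes (A.8) by at most
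$$
\sqrt n\,\big(\|A_2-\kappa_2\Delta\|_F+\kappa_2\|A_1-\kappa_1\Delta\|_F\big),
$$
where $\|\cdot\|_F$ is the Frobenius norm. For large $N$, Lemma 3.1(i) applies to $G$ given the $t_i$, with $\nu_1=1$. Since $\kappa_s\le N^{1-s}\lambda^{-s}$, (3.3) shows that the expected change is at most
$$
\sqrt2\,n^{3/2}\,\mathrm E(\kappa_4^{1/2}+\kappa_2^{3/2})\le Cn^{3/2}N^{-3/2}.
$$

After the replacement, (A.8) equals $\kappa_1-\kappa_2\,\partial_\kappa\log|I+\kappa\Delta|$, evaluated at $\kappa=\kappa_1$. With $\beta=\kappa/(2+2\kappa)$,
$$
|I+\kappa\Delta|=|I+\kappa\Omega|\,n^{-1}\mathrm{tr}(I+\kappa\Omega)^{-1}=(1+\kappa)^j(1+\kappa/2)^{n-j-1}(1-j\beta/n).
$$
Apart from terms affine in $j$, the replaced expression is thus
$$
\frac{\kappa_2}{2(1+\kappa_1)^2}\cdot\frac j{n-j\beta}.
$$
The affine terms do not contribute to $\Lambda$, because $n\ge2$. The $n$th forward difference of $j/(n-j\beta)$ at zero is
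$$
\frac{n!\,\beta^{n-1}}{\prod_{j=1}^n(n-j\beta)}\ge e^{-n}\beta^{n-1}.
$$

We have $\kappa_1\ge p^2/\mathrm{tr}\,G$, $\mathrm E(\mathrm{tr}\,G)\le Np$ and $\mathrm E(\kappa_1)\le C$. By Markov's inequality, $\delta/4\le\kappa_1\le4C$ with probability at least $1/2$. Also $\kappa_2\ge\kappa_1^2/N$. Consequently,
$$
\Lambda\ge C^{-n}N^{-1}-C\,2^nn^{3/2}N^{-3/2}.
$$
If $c$ is small, $N_0$ is large and $n\le c\log N$, the second term is at most half the first. The maximal absolute bias is then at least $\frac18N(4C)^{-n}\ge N^{1/2}$. □
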